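# King Chasing in Chinese Chess with a Fixed Number of Pieces: Undecidable on Infinitely Wide Boards, EXPTIME-complete with Binary Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the king chasing problem of Chinese Chess, Red must force checkmate by an unbroken sequence of checks. Li, Zhang and Yang showed that it is NP-hard, using an enlarged palace and a number of pieces that grows with the input. We keep the 3×3 palace and bound the total number of pieces by an absolute constant. We prove that the problem is then undecidable on a board with a fixed number of ranks and infinitely many files. On n×n boards it is EXPTIME-complete when n and the coordinates are written in binary. We also prove, with no complexity assumption, that positions with O(d³) pieces cannot be solved in time O(n^d). The same results hold for Chinese Chess without the obligation to check. Throughout, positions need not be reachable from the opening, there is no move limit, and endless play is not a win.

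## 1. Introduction

Hardness proofs for chess-like games usually enlarge the armies together with the board. Fraenkel and Lichtenstein [1] showed in this way, in 1981, that Chess is EXPTIME-complete. Yokota et al. [2] did the same in 2001 for Tsume-shogi, the checks-only mating problem of Shogi, and Zhang [3] in 2019 for Chinese Chess. Less is known when the number of pieces is fixed. In 1984, Adachi, Iwata and Kasai [4] proved unconditional polynomial lower bounds for pebble games with a fixed number of pebbles, where the rules are part of the input. Recently, Bolan and Tsevas [5] showed that Western chess on the infinite board is undecidable, indeed Π¹₁-complete, with a bounded number of pieces. Their counters use diagonal queen moves, and their play is driven by threats rather than checks.

Chinese Chess has no long-range diagonal piece, and its king is confined to nine points. In *king chasing*, every move of the attacker must moreover be a check.

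**Definition 1** (The king chasing problem [6]).

**Input.** A board and a position with finitely many pieces, Red to move.

**Output.** Can Red force checkmate while giving check with every move?

In 2026, Li, Zhang and Yang [6] proved this problem NP-hard and asked whether it is PSPACE-hard or EXPTIME-hard. They enlarge the palace and drive the king through a maze of pieces. We show that neither a large palace nor a growing army is needed. A fixed army, checking a king in the ordinary palace, can carry out any computation.

In all our theorems the palaces are 3×3, and the number of pieces counts both sides together.

**Theorem 1.** *There are constants k₀ and r₀ such that the king chasing problem with at most k₀ pieces is undecidable on the board with r₀ ranks and infinitely many files. The hard instances differ only in the files of three cannons.*

**Theorem 2.** *There is a constant k₁ such that the king chasing problem with at most k₁ pieces on n×n boards is EXPTIME-complete, when n and the coordinates are written in binary.*

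**Theorem 3.** *On n×n boards, the following hold.*

*(a) Positions with k pieces can be solved in time n^{O(k)}.*

*(b) There is a constant c such that, for every integer d ≥ 1, no deterministic Turing machine solves all positions with at most cd³ pieces in time O(n^d).*

*(c) With no bound on the number of pieces, the problem is EXPTIME-complete even if the board is written out point by point.*

**Theorem 4.** *Theorems 1–3 also hold for deciding whether Red has a forced win when she is not obliged to check.*

Part (a) of Theorem 3 is the usual computation of an endgame table. Part (b) shows that every algorithm, like this one, has an exponent that grows with the number of pieces. Part (c) answers the question of [6] for the 3×3 palace.

We reduce from counter machines.

**Definition 2** (Alternating counter machine). The machine has finitely many states and counters, and the counters hold nonnegative integers. One state is accepting. Every other state carries one of four instructions:

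- Red chooses between two next states.
- Black chooses between two next states.
- Increment a counter and go to a next state.
- If a counter is zero, go to one state; otherwise decrement it and go to another.

The machine *accepts with capacity h ≤ ∞* if Red can force it into the accepting state without any counter exceeding h.

**Theorem 5** ([7], [8]).

*(a) Every language decidable in deterministic time 2^{O(ℓ)}, where ℓ is the input length, is accepted by an alternating Turing machine that never leaves its input and end markers.*

*(b) There is a counter machine without choices for which acceptance with capacity ∞ is undecidable, given the initial value of the first counter. The other counters start at zero.*

We borrow three ideas. Enforcing a protocol by a formula comes from Stockmeyer and Chandra [9]. Testing an increment by letting the opponent name a number in between appears in Exibard, Filiot and Khalimov [10]. Compelling Red to check by a standing mate threat is the mate-in-one gadget of [6].

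Section 2 fixes the rules. Section 3 builds the gadgets and proves the theorems. Section 4 lists open problems.

## 2. Rules of Chinese Chess

A point is written (x,y). The *file* x runs from −w to w, or over all integers on the infinitely wide board. The *rank* y runs from 0 to Y. We put Black at the bottom. His palace is |x| ≤ 1, y ≤ 2, and Red's is |x| ≤ 1, y ≥ Y−2. The river crosses the middle of the board.

We use five types of pieces [11].

**King.** It moves one point horizontally or vertically inside its palace. The two kings may not face each other on a file with nothing between them.

**Rook.** It moves and captures along a rank or file without jumping.

**Cannon.** It moves like a rook, but captures by jumping over exactly one piece of either colour, called the *screen*.

**Horse.** It moves one point orthogonally and then one point diagonally outward. The first of these points must be empty.

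**Soldier.** It moves and captures one point forward. After crossing the river it may also move and capture one point sideways.

A rook or cannon therefore gives check along a line exactly when the first piece seen from the king is an enemy rook or the second is an enemy cannon. We often use two consequences.

- A cannon check is not resolved by capturing the screen with a piece other than the king, because the capturer becomes the screen.
- If the first two pieces are both red cannons, an interposition resolves the check only if it lands between them.

In king chasing, Red fails as soon as she has no check. Endless play is not a win, and there is no move limit. A player who can force mate can do so without repeating a position, so the ban on perpetual check does not affect Definition 1. Positions need not be reachable from the opening.

## 3. The reduction

We first translate a counter machine into a *register game*, in which Red changes one number at a time and must keep a formula true. On the board, the numbers are the files of red cannons. The black king stays on (1,2) while the game is played. He may step aside whenever he is checked, and we call this a *challenge*. After a challenge, Red can force mate only if the formula is true.

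### 3.1. The register game

Fix N with 5 ≤ N ≤ ∞. There are finitely many *registers*. A *narrow* register holds 1, 2 or ⊥. A *wide* register holds a positive integer at most N, or ⊥. Black has one *probe* q, which has the range of a wide register and is initially 1.

For two different registers r and r′, the *atom* [r,r′] is true if both hold numbers, these numbers differ, and q is not a number strictly between them. Atoms have two basic properties.

- The atom [r,r′] is true for every q exactly when r and r′ hold consecutive numbers.
- A true atom stays true if a register changes from ⊥ to a number, or if q changes to ⊥.

The game is specified by initial values and a formula Ψ. The formula is a conjunction of clauses, and each clause is a disjunction of atoms, without negation. A round has three steps.

1. Red *lifts* a register, making its value ⊥. If Ψ is now false, Black wins.
2. Red either gives the lifted register any value in its range, or *claims*. In a claim she lifts a second register, q becomes ⊥, and the game ends. She wins if Ψ is then true, and otherwise loses.
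3. Black chooses a new q.

Black wins every endless play.

**Lemma 1.** *From an alternating counter machine with s states and counters in total, and initial counter values, one can compute in polynomial time a register game with O(s) registers and O(s²) occurrences of atoms. The registers and the formula depend only on the machine. Suppose h = ⌊(N−5)/3⌋ is at least every initial counter value. If the machine accepts with capacity h, Red has a winning strategy. Otherwise Black has one.*

*Proof.* Call a set of clauses *valid* if, for the current register values, it is true for every q.

*Constants.* Registers z₁, z₂, z₃, z₄ start at 1, 2, 3, 4. The first two are narrow and the others wide. Put g₁ = [z₁,z₃] and g₂ = [z₂,z₄]. These atoms say q ≠ 2 and q ≠ 3, so Black can falsify either one, but not both. Two narrow *spare* registers z₅, z₆ start at 1, 2.

*Counters.* A counter with value t is stored in wide registers a, b, c holding 3t+3, 3t+4, 3t+5. The clause [a,z₂] is valid exactly when t = 0. The clause [a,z₃] ∨ g₁ is valid exactly when t > 0.

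Suppose registers α, β, γ hold consecutive numbers, with β in the middle. The *shift* (α,β,γ) moves α to the number just beyond γ. An increment consists of the shifts (a,b,c), (b,c,a), (c,a,b). A decrement consists of (c,b,a), (b,a,c), (a,c,b). The *guard* of a shift consists of the two clauses

$$[\alpha,\gamma],\qquad [\alpha,\beta]\vee g_1 .$$

If only α is changed, the guard is valid exactly when α has the correct new value. Indeed, the first clause is valid exactly when α is next to γ. If α equals β, the second clause fails at q = 2. If α is correct, then [α,β] fails only when q equals the value of γ. That value is at least 4, so g₁ holds. An increment from t can be completed exactly when 3t+8 ≤ N, that is, when t < h.

*Control graph.* Subdivide the instructions so that each test and each shift has its own state. Insert idle states so that no state is its own successor. Give each non-accepting state one or two *exits*. Each exit e has a guard and two *targets* t₁(e), t₂(e).

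- A Red choice has two exits with empty guards.
- A test has two exits, guarded by the clauses for t = 0 and t > 0.
- A shift has one exit with the guard above.
- An idle state or a Black choice has one exit with an empty guard.

The two targets of an exit are equal, except at a Black choice. The state of a shift (α,β,γ) *frees* α. The accepting state frees z₅ and z₆. Nothing else frees a register.

Form a graph whose nodes are the states, the exits, and two *outlets* e¹, e² for each exit e. Join each state to its exits, each exit e to e¹ and e², and each eⁱ to tᵢ(e). This graph has no triangle.

Every node u is a narrow register, with value 2 meaning *on* and value 1 meaning *off*. These conditions are expressed, independently of q, by on(u) = [u,z₁] and off(u) = [u,z₂]. Initially only the start state is on.

*Formula.* Call the counter registers and the spares *movable*. For a counter register r with partners r′, r″, put present(r) = [r,r′] ∨ [r,r″]. For a spare, put present(r) = [z₅,z₆]. The clauses of Ψ are as follows.

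- **(C1)** The three clauses [z₁,z₂], [z₂,z₃], [z₃,z₄].
- **(C2)** The disjunction of on(u) over all nodes u. Also off(u) ∨ off(u′) for every two distinct non-adjacent nodes.
- **(C3)** present(r) ∨ off(u), for every movable r and every node u that does not free r.
- **(C4)** off(e) ∨ on(v) ∨ off(v) ∨ φ, for every exit e of a state v and every clause φ of its guard.
- **(C5)** off(e) ∨ on(eⁱ) ∨ off(eⁱ) ∨ gᵢ, for every outlet eⁱ.

The size bounds follow. Clause (C4) imposes the guard when v is lifted while e is on. Clause (C5) imposes gᵢ when eⁱ is lifted while e is on.

*Red's strategy.* Suppose the machine accepts, and let the current state v be the only node that is on. If v is a shift, Red first performs it. She picks an exit e that keeps the configuration accepting and has a valid guard. She then changes the set of nodes that are on through

$$\{v\},\ \{v,e\},\ \{e\},\ \{e,e^i\},\ \{e^i\},\ \{e^i,t_i(e)\},\ \{t_i(e)\}.$$

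At {e} she chooses i so that gᵢ is true for the current q. Each lift satisfies (C1)–(C5). For (C3), note that every counter register that is not lifted is next to a partner that is not lifted. Following an accepting strategy of the machine, she reaches the accepting state. There she lifts z₅, claims with z₆, and wins.

*Black's strategy.* Suppose the machine does not accept. Consider a moment at which Ψ is true, and let U be the set of nodes that are not off.

By (C1), no constant is lifted, so the constants never change. By (C2), U is a single node or an edge, and some node of U is on. If a movable register is ⊥, then by (C3) every node of U frees it. Since states are pairwise non-adjacent, U is then a single state.

Hence two registers can be ⊥ together only if U is the accepting state alone. Until then, every claim loses, and a register left at ⊥ must be the next one lifted. It is therefore enough to follow the moments at which all registers hold numbers. Between two such moments at most one register changes.

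Black keeps track of a non-accepting configuration of the subdivided machine, and chooses q as follows.

- At U = {v,e}, with e an exit of v, he falsifies the guard of e if it is not valid.
- At U = {e}, he picks i such that the configuration reached through tᵢ(e) is non-accepting, and falsifies the other atom $g_{3-i}$.
- At U = {e,eⁱ}, he falsifies gᵢ.

Elsewhere q is arbitrary. He advances the configuration whenever U passes from {e} to {e,eⁱ}. The third rule makes the reverse passage impossible.

Between two advances, the current state v is thus the only state that can be on. Only a movable register freed by v can change, and it cannot change while an exit is on. By the first rule, Red reaches {e} only with a valid guard. Every advance is therefore a correct step of the machine. The index required by the second rule exists because the current configuration is non-accepting. The accepting state is never switched on, so Black wins. ∎

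### 3.2. The register gadget

Fix a register game with registers 1, …, ρ. The narrow ones come first, and there is at least one. Let Ψ have m ≥ 2 clauses and λ occurrences of atoms. Take w = N+2. We assume that w and Y are large enough for all gadgets of Sections 3.2–3.5 to fit on Black's side of the river.

A *wall* is a black soldier. On his own side he can only step upward. No such step resolves any check that occurs in Sections 3.6 and 3.7, so the walls never move there.

The black king stands on (1,2) and the red king on (0,Y). Values 1, 2, 3, 4, … correspond to files 2, 3, 5, 6, …, with file 4 skipped. A piece on any other file has value ⊥.

- Register r is a red cannon on rank 7+r, on the file of its initial value. There is a wall on (−2,7+r). If r is narrow, there is also a wall on (4,7+r).
- The probe is a black cannon **B** on (2,ρ+8). There is a wall on (0,ρ+8).
- The *base* is a red cannon **C** on (1,ρ+9). There is a wall on (−2,ρ+9).

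Red lifts a register by moving it to file 1, where it is a screen for C. Black interposes B. The register then leaves with a discovered check, and B leaves in turn.

Moving a cannon down its file to (x,1), with x ≥ 1, is called a *drop*. The walls prevent drops on file 4. A register that Red leaves on file −1 before the challenge is called a *stray*.

### 3.3. The entrance gadget

Black challenges by capturing on (0,2). This gadget then leads his king through (−1,2) to (−1,1). Put y₀ = ρ+m+11. The gadget consists of:

- red horses **H** on (0,2) and **S** on (−2,6);
- a red cannon **E** on (0,1), protected by a red soldier on (−1,1);
- a red soldier **P** on (−3,2);
- a black rook **G** on (−2,4);
- walls on (0,3), (0,4), (0,5), (0,6), (−2,3) and (−2,7);
- a red rook **T** on (−1,y₀) and a red cannon **D** on (−1,y₀+1), with walls on (0,y₀) and (0,y₀+1);
- a *stack* of μ+3 black rooks on file −1 directly above D, where μ is the total number of red cannons in the position.

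The part of file −1 from just above the black king's rank to the top of the stack is the *shaft*. A stray blocks T, and we shall see that this stops the attack.

```
y=7    .  .  .  .  .  .  .  #  .  .  .  .  .
y=6    .  .  .  .  .  .  .  S  .  #  .  .  .
y=5    .  .  .  .  .  .  .  .  .  #  .  .  .
y=4    .  .  .  .  .  .  .  G  .  #  .  .  .
y=3    .  .  .  .  .  .  .  #  .  #  .  .  .
y=2    #  #  .  .  .  .  P  .  .  H  K  .  .
y=1    .  .  Q  s  s  s  .  .  s  E  .  .  .
y=0    .  .  .  .  .  .  .  .  .  .  .  .  .
  x=  -9 -8 -7 -6 -5 -4 -3 -2 -1  0  1  2  3
```

*Figure 1. The lowest eight ranks for m = 2. K is the black king, # is a wall and s is a red soldier. Q belongs to the clause gadget.*

### 3.4. The clause gadget

This gadget lets Black choose a clause. Place red *floor soldiers* on (x,1) for −m−4 ≤ x ≤ −4. Place a red cannon **Q** on (−m−5,1), and walls on (−m−6,2) and (−m−7,2).

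Clause j has its own rank ρ+9+j. This rank carries a wall on file 0, a black rook **Jⱼ** on file −4−j, and two red *starter* cannons on files −m−8 and −m−9.

When Q steps up to rank 2 and checks over P, Black must interpose some Jⱼ on rank 2. This opens the rank of clause j toward the shaft.

### 3.5. The key gadget

Each occurrence of an atom [r,r′] in a clause j gets its own *key file*, among the λ files immediately to the left of file −m−9. On this file we place a red *key rook* on rank ρ+m+10. Below it we place one red *lock* cannon on each of these ranks:

- the rank of clause j;
- the rank of C;
- the rank of every register other than r and r′.

There is a wall on (−2,ρ+m+10). A key file is *open* when all its locks have left. Its rook can then descend to rank 0.

This completes the position. It has O(ρλ) pieces. The gadgets occupy O(ρλ) ranks and extend O(λ) files to the left of the palace.

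No black rook or cannon ever reaches file 0 in the lines below. The only one that can reach rank Y is B, and it has no screen there. The red king is therefore never attacked, and the walls on file 0 keep the kings apart.

### 3.6. The play after a challenge

In this section Black has just captured H on (0,2). The registers and B stand somewhere on their own ranks, and all other pieces are on their initial points. Their files at this moment determine the values used in Ψ.

**Lemma 2.** *If there is no stray and Ψ is true, Red forces mate by checks.*

*Proof.* We give Red's moves and Black's legal replies. If Black has no legal reply at some point, he is already mated.

**Step 1.** Q moves to (−m−5,2) and checks over P. The points (±1,2) lie on the line of check, and E is protected. The only pieces that can interpose are the rooks Jⱼ, so one of them comes down to rank 2. Red fixes a true atom [r,r′] of this clause j, where r holds the smaller number.

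**Step 2.** T moves to (−1,2). The stack is blocked by D and Jⱼ is blocked by P, so the king must capture T.

**Step 3.** S moves to (−1,4), and D checks over it.

In Steps 3–5 the king cannot move: S attacks (0,2), and (−1,1) lies on the line of check. Capturing S with G only replaces the screen. Black can therefore only capture the checking cannon with the nearest rook above it, or interpose a rook Jᵢ that is still on its clause rank.

Interposing loses. Red captures Jᵢ with the far starter of that rank, jumping over the near one, and this is again check. The previous checking cannon now blocks all rooks above it. Black can only interpose a lower clause rook, and he is mated when these run out.

We may thus assume that Black always captures. In particular, he captures D.

**Step 4.** The near starter of clause j enters the shaft with check and is captured. The locks of this rank then capture on the same point, from right to left, jumping over the far starter. Each gives check and is recaptured.

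**Step 5.** Red treats C and all registers other than r and r′, from the highest rank down. Each moves to file −1 with check and is captured. The locks of its rank then capture on the same point, jumping over the wall on file −2, and are recaptured.

The key file of the chosen atom is now open. Only r and r′ remain among the registers.

**Step 6.** P moves to (−2,2) with check. If Jⱼ captured P, it would become the only screen of Q. So the king must capture on (−1,1). From now on P attacks (−1,2) and S attacks (0,2).

**Step 7.** Register r drops and checks over E. The cannon B has no screen on the files of r and r′, so it cannot capture either of them from above. Black has three possible replies. In each case below, the floor soldiers, the wall on (−2,3) and the horse S keep all black rooks off rank 0.

*(i) The king moves to (−1,0).* The key rook descends to rank 0. Register r attacks (−1,1) over E, so this is mate.

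*(ii) The king captures E.* Register r′ drops and checks over r. Because the atom is true, B cannot interpose between them. The king must move to (0,0). The key rook then mates, since r′ attacks (0,1).

*(iii) B interposes between E and r.* Red moves E to (0,0), and r checks over B. If the king moves to (−1,0), the key rook mates. Otherwise B leaves along its file, or jumps over the king and captures on (−4,1).

Now r′ drops and checks over r. The cannon B is to the left of r, so it cannot interpose between them, and capturing r would make it the screen. The king moves to (−1,0), and the key rook checks on rank 0. If B is on rank 0, then E and the king both stand between it and the rook, so it cannot capture. If B is on (−4,1), it can interpose on (−4,0), where the rook captures it. In every case Black is mated. ∎

**Lemma 3.** *If there is a stray or Ψ is false, Black can answer all checks without ever being mated.*

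*Proof.* Let j be a false clause. If there is a stray, let j be arbitrary. Black uses the following replies.

| King on | Red's check | Black's reply |
|---|---|---|
| (0,2) or (−1,2) | Q moves to rank 2 | Jⱼ interposes |
| (0,2) or (−1,2) | P moves to (−3,1), so Q checks over Jⱼ | Jⱼ captures Q |
| (0,2) | S moves to (−1,4) | G captures S |
| (0,2) | T moves to (−1,2) | the king captures T |
| (−1,2) or (−1,1) | a check along the shaft, not by a move of P | the nearest rook above the checking cannon captures it |
| (−1,2) | P moves to (−2,2) | the king captures on (−1,1) |
| (−1,1) | P moves to (−1,2) or (−2,1) | Case A |
| (−1,1) | a cannon drops | Case B |

*The table lists all checks.* A red piece can change its place only by a checking move. The following facts therefore hold inductively.

1. There is no check along file 0. No red rook or cannon can capture (0,3) or (0,4), and any higher piece has at least two screens. When the king is on (0,2), no cannon can get behind E to (0,0).
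2. On ranks 1 and 2, a starter, lock or key rook would have at least two pieces between itself and the palace. The same holds for Q on rank 1, even if one floor soldier moves. On rank 0, a single cannon has no screen.
3. To the right of the king, ranks 0 and 2 are empty, and rank 1 holds at most E. No red rook can get there. So the only check from the right is a drop over E.
4. The only soldier that can check is P. The horse S attacks the palace only from (−1,4), where it attacks (0,2), or one move later. From (0,2) it attacks (±1,0), and from (−2,2) it attacks (0,1) and (−1,0).

If there is a stray, or if G has captured S, then T cannot reach (−1,2). The king stays on (0,2) and the checks run out. If P has moved to (−3,1), it gives no further check, and the king stays on rank 2.

*Checks along the shaft can be answered.* After T is captured, the following invariant holds whenever Red is to move with the king on file −1. The shaft contains at most one red piece, which is a horse or cannon and is the lowest piece there. All other pieces in the shaft are black rooks.

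Initially the red piece is D. No red rook can enter the shaft, so a check along it is given by a cannon that is the second piece. After one Red move, all pieces above that cannon are still black rooks. The nearest one captures it, which resolves the check and restores the invariant. Each exchange costs Red a cannon and Black at most one rook, so the stack is never exhausted.

*Open key files.* Locks can check only by entering the shaft. A clause rank other than that of j is blocked by its rook, so none of its cannons ever enters.

On the rank of a register, or of C, a lock can enter only by capturing a black rook on file −1. A rook gets to that point only by capturing a red piece there. The first red piece to stand there must be the register itself, or C. This proves:

(∗) If a key file is open, it belongs to an atom [r,r′] of clause j, and C and all registers other than r and r′ have been captured.

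**Case A.** If Q has not moved, the king returns to (−1,2), capturing P if it is there. Then Q has no screen on rank 2, and only checks along the shaft remain.

If Q has moved, then Jⱼ is on rank 2, and the king captures E. No cannon has dropped, and a single drop is no longer a check. The possible checks are P to (0,2), S to (−2,2), and P to (−1,1). The rook Jⱼ captures the checking piece in the first two cases. The king captures it in the third, after which only checks along the shaft remain.

**Case B.** The king captures E and stands on (0,1). Since P occupies (−2,2), Red's only possible check is to drop a second cannon, on a different file.

If no key file is open, the king moves to (0,0). Rank 0 is otherwise empty, as are (0,1) and (0,2), so no single cannon move gives check. No key rook can reach rank 0, and neither P nor S can attack (0,0). Red has no check.

Suppose a key file is open. By (∗), the two dropped cannons are the registers r and r′ of a false atom. They are still on the files they had at the challenge.

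If one of them is on (1,1), the king captures it. This is legal, because the other then has no screen and no red cannon remains on file 1. Red has no further check.

Otherwise r and r′ held different numbers. Their atom is false, so q lies strictly between these numbers, and B drops between the two cannons. Red's only check is now to withdraw the nearer cannon along its file. It cannot capture over the king, because the next piece on that side is a red floor soldier. Black answers by moving B up to rank 2.

The withdrawn cannon cannot check along file 0. Inside the palace it would have no screen, it has no screen for capturing (0,3) or (0,4), and higher up it would have at least two. Red's only check is to drop it again, and B interposes again. This can repeat forever, but it never produces mate. ∎

### 3.7. The play before a challenge

**Lemma 4.** *If Red has a winning strategy in the register game, she can force mate by checks. If Black has a winning strategy, she cannot.*

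*Proof.* Suppose the king is on (1,2) and there is no stray. All checks then come along file 1. On rank 2, T would be blocked by H, and Q would have the two screens P and H. A cannon arriving on the right would have no screen. No horse or soldier can check in one move.

Because of the walls, the only red pieces that can enter file 1 above the king are registers, and the only black one is B. Capturing H is always a legal reply to a check. The king cannot escape to (1,1), which lies on the line of check.

Read file 1 upward from the king. The play has the following cycle.

1. The file contains only C. Red's only checks move a register onto it.
2. The file contains the register and C. Black can only interpose B or challenge.
3. The file contains the register, B and C. Red can check only by moving this register away along its rank, or by bringing in a second register. In the latter case Black must challenge.
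4. If the register has left, the file contains B and C. Black can only move B to the right along its rank, or challenge.

These moves are the lift, the assignment or claim, and the choice of q in the register game. The only additional move is the creation of a stray.

Suppose Red follows a winning strategy of the register game, using file 0 if she assigns ⊥. She creates no stray. At stage 2 the formula is true. At stage 4 it is still true, because the lifted register has at most received a number and q has become ⊥. It is also true at her final claim. Black must challenge at one of these moments, and Lemma 2 applies.

Suppose Black follows a winning strategy. He challenges as soon as Red creates a stray, makes a claim, or makes a lift that falsifies Ψ. Lemma 3 applies in each case. If none of these happens, he is never mated. ∎

### 3.8. The mate-in-one gadget

For Theorem 4 we add a block of black soldiers around the red king. It fills all points with |x| ≤ 8 and Y−8 ≤ y ≤ Y, except (0,Y), (±1,Y) and (0,Y−1). We take Y large enough that the block is at least ten ranks beyond the river.

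The red king is not attacked, but it cannot move. Black threatens to move the soldier from (1,Y−1) to (0,Y−1), which is mate.

**Lemma 5.** *With this gadget added, Lemma 4 holds for the game in which Red need not check.*

*Proof.* In Red's winning lines, no new soldier can resolve a check. If B reaches rank Y, it has several screens and does not attack the red king. So Red's strategy still works.

Now let Black follow his strategy. The block creates only two new kinds of checks, because files −1 and 0 always hold at least two pieces between the block and Black's palace.

- At stage 1 of Lemma 4, C may jump over (1,Y−8) and capture on (1,Y−7). The soldier on (1,Y−8) recaptures, and Red has no further check.
- At the end of Case B, the withdrawing cannon may capture inside the block. Black moves B as before. The cannon cannot return, and Red has no further check.

When Red first makes a move that is not check, she has therefore made at most two moves into the block. Each penetrates at most two points further. All soldiers with |x| ≤ 4 and y ≥ Y−4 are still in place.

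Black now carries out his threat. The checking soldier is protected, and (±1,Y) are attacked. At least three soldiers separate it from any red rook or cannon on its rank or file. Red is mated. ∎

### 3.9. Piecing together

Lemmas 1, 4 and 5 turn a machine with s states and counters into a position with O(s³) pieces. Red wins it exactly when the machine accepts with capacity ⌊(w−7)/3⌋. The initial counter values affect only the files of the counter registers. It remains to choose the machines.

**Lemma 6.** *Let M be an alternating Turing machine as in Theorem 5(a). There is a positive integer κ with the following property. For every b ≥ 1, one can construct in time polynomial in b an alternating counter machine with O(b) states and counters that simulates M. For an input of length ℓ, its initial counter values are computable in time polynomial in ℓ and b, and no counter ever exceeds $2^{\kappa(\ell/b+1)}$.*

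*Proof.* We may assume that M branches into at most two successors. Cut its tape into b blocks of at most ⌈(ℓ+2)/b⌉ cells. Store each block as two stacks, one for its cells to the left of the head and one for the rest.

Encode a stack as an integer with nonzero digits in a fixed base. Pushing, popping and testing for emptiness each need a constant number of states and one shared auxiliary counter. The control stores the current block, the state of M and the scanned symbol. It passes to the neighbouring block when the relevant stack is empty.

Red makes the existential choices and Black makes the universal ones. Rejection is an endless loop. Each block needs O(1) states, and the stack lengths give the bound on the counters. ∎

*Proof of Theorem 1.* Apply the construction to the machine of Theorem 5(b), with N = w = ∞. The numbers of pieces and ranks are constants. The input determines only the files of the three registers of the first counter. Red wins exactly when the machine accepts, which is undecidable. ∎

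*Proof of Theorem 2.* There are n^{O(k)} positions with at most k pieces. Backward induction from the checkmates finds all winning ones in time n^{O(k)}. This is at most exponential in a polynomial of the input length.

By padding, some EXPTIME-complete language is decidable in time 2^{O(ℓ)}. Apply Theorem 5(a), and then Lemma 6 with b = 1. This gives a fixed counter machine whose counters stay below 2^{O(ℓ)}.

Choose an odd n = 2^{O(ℓ)} large enough for the gadgets and this capacity. The position has a constant number of pieces, each with O(ℓ)-bit coordinates, so it is computable in polynomial time. ∎

*Proof of Theorem 3.* Part (a), and membership in part (c), follow from the same backward induction.

For (b), the time hierarchy theorem [12] gives a language L decidable in time 2^{O(ℓ)} but not in time O(2^ℓ). Take M from Theorem 5(a) and κ from Lemma 6. Given d, put b = 2κd.

The resulting positions have O(b³) pieces, which is at most cd³ for a constant c independent of d. For fixed d they fit on boards with $n = O(2^{\ell/(2d)})$ and are computable in time polynomial in ℓ. An O(n^d) algorithm would then decide L in time O(2^{ℓ/2}), a contradiction.

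For hardness in (c), use the EXPTIME-complete language from the previous proof with b = ℓ+1. The counters are now bounded by a constant, and the position has O(ℓ³) pieces. A board of polynomial size suffices and can be written out in full. ∎

*Proof of Theorem 4.* Backward induction gives the same upper bounds. The mate-in-one gadget adds a constant number of pieces, and Lemma 5 transfers all the lower bounds. ∎

## 4. Conclusion

A fixed set of Chinese Chess pieces can simulate any computation while checking a king in the ordinary palace. Additional empty files supply all the memory that is needed.

Three questions remain open.

1. Our constants k₀ and k₁ are far larger than 32. Is king chasing decidable on an infinitely wide board with the pieces of one real set?
2. Theorem 3 places the best exponent for k pieces between Ω(k^{1/3}) and O(k). Is it linear in k?
3. Bolan and Tsevas [5] determined the exact degree of undecidability of infinite Western chess. Is king chasing on the infinitely wide board also Π¹₁-complete?
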